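# Trapping Set Growth Rates of LDPC Row Layered Decoders under All Layer Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study how the order of the $J\ge4$ layers of a row layered decoder affects the dominant eigenvalue $\tilde r$ in the linear state-space model of a leafless elementary trapping set (LETS). Cyclic shifts and reversal of the order are known to preserve $\tilde r$. We prove that any two orders satisfy $\tilde r_\pi\le\tilde r_\sigma^{D(\pi,\sigma)}$, where $D(\pi,\sigma)$ is the least number of sweeps of $\sigma$, or of its reverse, needed to go once around $\pi$. If the size of the LETS is unrestricted, there is essentially no other constraint. Any nonnegative function that obeys the corresponding inequalities for the doubling time $J/\log_2\tilde r$ becomes, after the addition of $6$, a limit of doubling times of LETSs of quasi-cyclic codes, for each variable degree $3\le d\le J$. In particular, every ranking of the $(J-1)!/2$ classes of orders occurs. We also determine the worst-case cost of finding a good order. For $0\le\beta<1$, the best of $(J!)^{1-\beta+o(1)}$ random orders minimizes $\log\tilde r$ within a factor $J^\beta$ with probability at least $2/3$. Under the randomized strong exponential time hypothesis, no algorithm that is polynomial in the size of the LETS has a smaller exponent, even for absorbing sets with two unsatisfied checks.

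## I. Introduction

The error floor of a low-density parity-check (LDPC) code is mainly caused by trapping sets, and in particular by leafless elementary trapping sets (LETSs). Sun [3] described the messages inside such a set by a linear state-space model, which was refined in [4], [5]. In this model, erroneous messages grow at a rate given by the dominant eigenvalue of a transition matrix. For the flooding schedule, this eigenvalue depends only on the topology of the set, and it continues to be used to compare structures [6], [7].

Farsiabi and Banihashemi extended the model to row layered decoders of quasi-cyclic (QC) codes [1], and later to column layered decoders [2]. For a row layered decoder, the dominant eigenvalue $\tilde r_\pi$ also depends on the order $\pi$ of the $J$ layers. They showed that it is unchanged if $\pi$ is cyclically shifted or reversed, so that it takes at most $(J-1)!/2$ values [1, Corollary 1]. For one LETS with six layers they found $57$ of the $60$ possible values. In their experiments, a smaller $\tilde r_\pi$ went, on average, with a smaller failure probability. To select a schedule, they screened all the orders.

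These results leave open what the function $\pi\mapsto\tilde r_\pi$ can look like. Further identities or inequalities among its values could make the screening unnecessary. We know of no earlier work on this question. The ordering of updates is a classical subject for the Gauss–Seidel method [8], [9], but those works seek good orderings and do not describe the rates of all orderings jointly.

We first prove one inequality for each pair of orders. We then show that these inequalities describe the achievable doubling times $J/\log_2\tilde r_\pi$ up to six layer updates, whatever the value of $J$. It follows that the bound $(J-1)!/2$ is attained for every $J\ge 4$, and that the classes of orders can be ranked arbitrarily. It also follows that the ratio of the worst to the best value of $\log\tilde r_\pi$ has supremum $\lfloor J/2\rfloor$.

The inequalities give a guarantee for blind random search. Under the randomized strong exponential time hypothesis (SETH) [10], we show that this search has the optimal exponent for every approximation factor $J^\beta$, $0\le\beta<1$. The closest lower bound that we know is due to Kim and Gonçalves [11]. Under the exponential time hypothesis, it excludes time $2^{o(J\log J)}$ for the exact solution of ordering constraints on $J$ elements. For the layer ordering problem, we obtain the constant in the exponent and cover approximation, without assuming a gap version of the hypothesis.

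All our results concern $\tilde r$ and not the failure probability. The LETSs that we construct are large.

Section II contains the preliminaries. The inequalities are proved in Section III, and their converse in Section IV. Section V treats the search for a good order. Sections VI and VII discuss the scope of the results and conclude the paper.

## II. Preliminaries

### A. Notations

We write $\log$ for $\log_2$. There are $J\ge4$ layers, and $\Pi_J$ is the set of their orders. A *word* is a finite sequence of layers, and a *subword* is obtained by deleting letters. A bar denotes reversal. Two consecutive letters $i,j$ form a *step*. The step is a *descent* under $\sigma\in\Pi_J$ if $j$ does not come after $i$ in $\sigma$. The number of descents of a word $W$ is $\operatorname{des}_\sigma(W)$. We use two elementary properties.

**(P1)** A subword has no more descents than the word itself. Indeed, the word has a descent between the two letters of each descent of the subword.

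**(P2)** Let a word have distinct consecutive letters, all from a set of $g$ layers. Number these layers $0,\dots,g-1$ in the order $\sigma$, and give the step $i,j$ the *cost* $(j-i)\bmod g$. This cost is $j-i+g$ for a descent and $j-i$ otherwise. The total cost therefore differs from $g\operatorname{des}_\sigma$ by less than $g$. The two are equal if the first and last letters coincide.

A *pattern* is a word $f=(f_0,\dots,f_{u-1})$ of $u\ge4$ distinct layers. Every order is a pattern. The *winding number* $w_\sigma(f)$ is the number of descents of $(f_0,\dots,f_{u-1},f_0)$. It is invariant under cyclic shifts of $f$, and $w_\sigma(\bar f)=w_{\bar\sigma}(f)=u-w_\sigma(f)$. We define

$$D(f,\sigma)=\min\{w_\sigma(f),\,u-w_\sigma(f)\}.\tag{1}$$

By (P1), deleting letters from $f$ does not increase $D(f,\sigma)$. Moreover, $D(f,\sigma)=1$ exactly when $\sigma$ lists the layers of $f$ as a cyclic shift of $f$ or of $\bar f$. The relation $D(\pi,\sigma)=1$ thus divides $\Pi_J$ into $(J-1)!/2$ *classes*.

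### B. LETSs and their layered transition matrices

The parity-check matrix of a QC code is an array of circulant permutation matrices and zero blocks, and each row block is a layer. An $(a,b)$ LETS is a connected set of $a$ variable nodes (VNs) with the following properties. Each neighboring check node (CN) meets the set once (*unsatisfied*) or twice (*missatisfied*). There are $b$ unsatisfied CNs, and each VN has at least two missatisfied CNs. The LETS is *absorbing* if each VN has more missatisfied than unsatisfied CNs.

We represent the VNs by vertices and the missatisfied CNs by edges. This gives a *layered graph*: a loopless graph of minimum degree at least two, in which each edge has a layer and the edges at a vertex have distinct layers. In constructions, layered graphs may be disconnected.

An *arc* is an edge with a direction. A *walk* is a nonempty sequence of arcs in which each arc starts where the previous one ends and is not its reverse. Steps, descents and costs of a walk are those of its word of layers.

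The state variables of [1] are the arcs. The flooding transition matrix has $\mathbf A(e',e)=1$ if $(e,e')$ is a walk, and is zero elsewhere. Let $\mathcal A_j$ be the identity matrix with the rows of layer $j$ replaced by those of $\mathbf A$. The layered transition matrix of a layered graph $G$ is $\tilde{\mathbf A}_\sigma=\mathcal A_{\sigma_J}\cdots\mathcal A_{\sigma_1}$, and $\tilde r_\sigma(G)$ is its spectral radius. For $\lambda>0$, give a walk $W$ the *weight* $\lambda^{-\operatorname{des}_\sigma(W)}$. Let $Z_\sigma(G,\lambda)$ be the total weight of all walks.

The next lemma is the usual path expansion of a Gauss–Seidel sweep (compare [9]).

**Lemma 1.** *The sum $Z_\sigma(G,\lambda)$ is finite for $\lambda>\tilde r_\sigma(G)$ and infinite for $\lambda<\tilde r_\sigma(G)$.*

*Proof.* Write $\mathbf A=\mathbf A_l+\mathbf A_u$, where $\mathbf A_u$ contains the steps that are descents. The matrix $\mathbf A_l$ is nilpotent. One sweep maps $\mathbf x$ to the solution of $\mathbf x'=\mathbf A_l\mathbf x'+\mathbf A_u\mathbf x$, so $\tilde{\mathbf A}_\sigma=(\mathbf I-\mathbf A_l)^{-1}\mathbf A_u$. The number of walks with $n$ descents is therefore $\mathbf 1^T\tilde{\mathbf A}_\sigma^n(\mathbf I-\mathbf A_l)^{-1}\mathbf 1$. Since $(\mathbf I-\mathbf A_l)^{-1}\mathbf 1$ is positive, the $n$th root of this number tends to $\tilde r_\sigma(G)$. ∎

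Consequently $\tilde r_\sigma\ge1$, adding edges does not decrease $\tilde r_\sigma$, and the value for a disjoint union is the largest value of a component. Reading the walks backward gives $\tilde r_{\bar\sigma}=\tilde r_\sigma$, which is [1, Proposition 3].

A LETS has $\tilde r_\sigma>1$ unless it is a simple cycle [1, Theorem 5], and we leave simple cycles aside. The *doubling time*

$$\tau_G(\sigma)=J/\log\tilde r_\sigma(G)$$

is the asymptotic number of layer updates in which the messages double. We call the function $\tau_G$ the *profile* of $G$.

The following lemma allows us to work with graphs only.

**Lemma 2.** *Let $G$ be a connected simple layered graph with maximum degree at most $d\le J$. Then $G$ represents a LETS of a QC code with $J$ layers, VN degree $d$ and no $4$-cycles.*

*Proof.* Add half-edges, in unused layers, until each vertex meets $d$ distinct layers. Give the edges and half-edges distinct labels $c(e)\in\mathbb Z_p$, such that a sum of two labels determines the unordered pair. Powers of two will do if $p$ is large.

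Take one column block for each vertex $v$. For each $e$ at $v$ and each $z\in\mathbb Z_p$, join the VN $(v,z)$ to the CN with index $z+c(e)$ in the layer of $e$. The VNs $(v,0)$ then form a LETS represented by $G$.

A $4$-cycle requires $e_1\ne e_2$ at a vertex $v$, and $e_1',e_2'$ at a vertex $v'\ne v$, with $c(e_1)+c(e_2')=c(e_1')+c(e_2)$. This forces $e_1=e_1'$ and $e_2=e_2'$, which is impossible in a simple graph. ∎

From now on, a *LETS of degree $d$* means a LETS of such a code.

## III. Relationship between the Dominant Eigenvalues of Two Orders

**Theorem 1.** *For every layered graph and all $\pi,\sigma\in\Pi_J$,*

$$\tilde r_\pi\le\tilde r_\sigma^{\,D(\pi,\sigma)}.$$

*Proof.* Let $w=w_\sigma(\pi)$. A word with $n$ descents under $\pi$ is a subword of $\pi$ repeated $n+1$ times. By (P1), every word $W$ therefore satisfies

$$\operatorname{des}_\sigma(W)\le w\,(\operatorname{des}_\pi(W)+1).\tag{2}$$

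For $\lambda>\tilde r_\sigma$, this gives $Z_\pi(G,\lambda^w)\le\lambda^wZ_\sigma(G,\lambda)<\infty$. By Lemma 1, $\tilde r_\pi\le\tilde r_\sigma^{\,w}$. Replacing $\sigma$ by $\bar\sigma$ gives $\tilde r_\pi\le\tilde r_\sigma^{\,J-w}$. ∎

Call a function $t:\Pi_J\to[0,\infty)$ *admissible* if

$$t(\sigma)\le D(\pi,\sigma)\,t(\pi)\qquad\text{for all }\pi,\sigma\in\Pi_J.\tag{3}$$

Theorem 1 says that every profile is admissible. An admissible function is constant on each class.

For each $\rho\in\Pi_J$, the function $D(\rho,\cdot)$ is admissible. To see this, apply (2) to $\rho$ repeated $n$ times and let $n\to\infty$. This gives $w_\sigma(\rho)\le w_\sigma(\pi)w_\pi(\rho)$. Now minimize over the reversals of $\rho$ and of $\sigma$.

**Example 1.** If $\pi$ is obtained from $\sigma$ by moving one layer, then $D(\pi,\sigma)\le2$. Such a move can thus at most square $\tilde r$. The function $D$ is not symmetric. For $\sigma=(1,2,3,4,5,6)$ and $\pi=(1,3,5,2,4,6)$, we have $D(\pi,\sigma)=2$ and $D(\sigma,\pi)=3$, so $\tilde r_\sigma^{1/3}\le\tilde r_\pi\le\tilde r_\sigma^{2}$.

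## IV. Construction of LETSs with a Prescribed Profile

An admissible function satisfies $t(\sigma)=\min_\pi D(\pi,\sigma)t(\pi)$, in analogy with McShane's formula for Lipschitz functions [12]. In Subsection IV-A, we build a graph for one term of this minimum. In Subsection IV-B, we join such graphs into a single LETS. The converse of Theorem 1 follows in Subsection IV-C.

### A. Spindles

Let $f$ be a pattern of length $u$. Let $m,N$ be positive integers with $P=Nu\ge6m$. The *spindle* $B(f,m,N)$ is the following graph, in which every edge has an integer *time*, and an edge with time $j$ lies in layer $f_{j\bmod u}$.

1. Start with a root edge of time $0$.
2. At one of its ends, grow a binary tree with $m$ generations of edges. An edge of time $j$ has children of times $j+1$ and $j+2$. The last generation is indexed by $x\in\{1,2\}^m$, and edge $x$ has time $|x|=x_1+\dots+x_m$.
3. At the other end, grow the same tree with all times negated.
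4. Let $x^*$ be $x$ with the symbols $1$ and $2$ exchanged, so that $|x^*|=3m-|x|$. For each $x$, join the free end of edge $x$ of the first tree to that of edge $x^*$ of the second. Use a path with times $|x|+1,\dots,P-|x^*|-1$.

Since $u$ divides $P$ and $u\ge4$, this is a simple layered graph with maximum degree three.

The path for $x$, together with the two edges that it joins, is *strand* $x$. It has $P-3m$ steps. In the *forward* direction, from the first tree to the second, its layers are consecutive letters of $fff\cdots$. Let $q=\lfloor(P-3m)/u\rfloor$, and let $E$ be the number of arcs.

**Lemma 3.** *Let $B=B(f,m,N)$ and $\sigma\in\Pi_J$.*

*(a) If $\lambda>1$ and $\xi=2^{m+1}\lambda^{-qD(f,\sigma)}<1$, then $Z_\sigma(B,\lambda)\le2E^2/(1-\xi)$. In particular, $\tau_B(\sigma)\ge JqD(f,\sigma)/(m+1)$.*

*(b) If $D(f,\sigma)=1$, then $m/N\le\log\tilde r_\sigma(B)\le(m+1)/N$.*

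*Proof.* Call a passage through a whole strand a *traversal*. A walk cannot turn around in a strand, and the edges outside the strands form a tree. A walk is therefore determined by its first arc, its last arc and its sequence of traversals, with one exception: if there is no traversal, there may be two such walks, one that stays on a strand and one that goes through the tree. Hence at most

$$2E^2\,2^{(m+1)n}\tag{4}$$

walks have exactly $n$ traversals.

(a) A forward traversal has at least $q\,w_\sigma(f)$ descents, and a backward traversal at least $q\,w_\sigma(\bar f)$. Both numbers are at least $qD(f,\sigma)$. Summing over $n$ with (4) gives the bound on $Z_\sigma$, and Lemma 1 gives the bound on $\tau_B$.

(b) By reversal, we may assume $w_\sigma(f)=1$. There are $2^{mn}$ walks that start with the root edge, make $n$ forward traversals, and end with the root edge. Their words are subwords of $f$ repeated $nN$ times and followed by $f_0$. They thus have at most $nN$ descents. Hence $Z_\sigma(B,2^{m/N})=\infty$, which proves the lower bound.

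For the upper bound, use (P2) with the $u$ layers of $f$. A step from time $j$ to time $j'$ costs $(j'-j)\bmod u$. A forward traversal therefore costs $P-3m$. A backward traversal costs
$$(u-1)(P-3m)\ge3(P-3m)\ge P+3m .$$

Next consider the steps between a traversal of strand $x$ and the next traversal, of strand $x'$. If the walk turns inside one tree at height $i$, there are $2i-1$ steps, and $x,x'$ differ in at most $i$ positions. If the walk crosses the root edge, there are $2m$ steps. In both cases the cost is at least $|x'|-|x|$. If both traversals are forward, the cost is exactly $|x^*|+|x'|=3m+|x'|-|x|$.

Suppose that a walk has $n_+$ forward and $n_-$ backward traversals, with $n=n_++n_-$. At least $n_+-n_--1$ forward traversals are followed by a forward one. The differences $|x'|-|x|$ telescope to at least $-m$. The total cost is thus at least

$$n_+(P-3m)+n_-(P+3m)+3m(n_+-n_--1)-m=nP-4m .$$

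By (P2), the walk has at least $nN-4m/u-1$ descents. By (4), $Z_\sigma(B,\lambda)$ is finite whenever $\lambda^N>2^{m+1}$. ∎

### B. Joining spindles into one LETS

The next lemma connects the spindles with an arbitrarily small effect on the profile. It can also remove all but two of the unsatisfied CNs.

**Lemma 4.** *Let $3\le d\le J$, $g\in\{2,d\}$ and $R\ge1$. Let $G$ be a disjoint union of spindles with $a_0$ vertices. One can construct a connected simple layered graph $H\supseteq G$, with maximum degree at most $d$ and at most $2a_0(1+d^{R+2})$ vertices, that has the following properties.*

*(a) For $\lambda>1$, let $\theta=\sum_{i=1}^{g-1}\lambda^{-i/g}$. Then $\tilde r_\sigma(H)\le\lambda$ for every order $\sigma$ such that*

$$d\,\bigl(1+Z_\sigma(G,\lambda)\bigr)\,\theta^R<1-\theta.\tag{5}$$

*(b) If $g=d$, then two vertices of $H$ have degree $d-1$ and all others have degree $d$. In this case $H$ represents an absorbing $(a,2)$ LETS of degree $d$.*

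Note that $\theta<1$ if $g=2$, and that $\theta\le1-2^{1-d}$ if $g=d$ and $\lambda\ge2^d$.

*Proof.* *Links.* Fix a set of $g$ layers. For each layer $j$ in the set, we define a *link* $\Lambda_R(j)$ with two dangling edges, both in layer $j$.

To obtain $\Lambda_0(j)$, color the edges of $K_{g,g}$ properly with the $g$ layers, and cut one edge of layer $j$ into two dangling edges. To obtain $\Lambda_{R+1}(j)$, take two vertices, each with a dangling edge of layer $j$. Join them by a copy of $\Lambda_R(i)$ for each of the other $g-1$ layers $i$.

The link is connected and simple, and has at most $2g^{R+1}$ vertices. Each vertex meets each of the $g$ layers once. A *crossing* is a walk that enters the link by a dangling edge and stops when it first leaves by either dangling edge. By induction, a crossing of $\Lambda_R(j)$ has at least $R$ steps.

Apply (P2) to the $g$ layers. At a vertex of the link, the $g-1$ continuations of a walk have costs $1,\dots,g-1$. The sum of $\lambda^{-\text{cost}/g}$ over the $n$-step walks from a given arc inside the link is thus at most $\theta^n$. If $\theta<1$, the walks inside the link therefore have finite total weight. A crossing begins and ends in the same layer, so its weight equals $\lambda^{-\text{cost}/g}$. The crossings from a given dangling edge thus have total weight at most $\eta=\theta^R/(1-\theta)$.

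*Assembly.* Add half-edges to $G$, in unused layers, until each vertex meets $d$ distinct layers. The first four edges of a strand have distinct layers, so every component has a vertex of degree two that avoids layer $1$. We can therefore give every component one *marked* half-edge in layer $1$. Every component also has unmarked half-edges.

Take two copies $G'$ and $G''$, with components $G_i'$ and $G_i''$ for $1\le i\le K$. Replace each unmarked half-edge and its twin by the dangling edges of a link $\Lambda_R(j)$, where $j$ is their layer. For $i<K$, do the same with the marked half-edges of $G_i'$ and $G_{i+1}''$. Delete the two remaining marked half-edges. The resulting graph $H$ is connected and simple, has the stated size, and satisfies (b).

*Weights.* Cut a walk of $H$ wherever it enters or leaves a link. Ignoring the steps at the cuts does not decrease the weight. Apart from an initial and a final part, whose total weights are finite, the walk is a sequence of blocks. Each block is a possibly empty walk in $G'\cup G''$ followed by a crossing. The blocks that start at a given vertex have total weight at most $(1+Z_\sigma(G,\lambda))\,d\,\eta$, which is less than one by (5). Hence $Z_\sigma(H,\lambda)<\infty$, and Lemma 1 gives (a). ∎

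### C. Achievable profiles

**Theorem 2.** *Let $J\ge4$ and $3\le d\le J$. For every admissible function $t$ and every $\varepsilon>0$, there is a LETS of degree $d$ whose profile satisfies*

$$|\tau(\sigma)-t(\sigma)-6|<\varepsilon\qquad\text{for all }\sigma\in\Pi_J .$$

*If $t+6\le J/d$ everywhere, the LETS can be chosen to be an absorbing $(a,2)$ LETS.*

*Proof.* Let $T=t+6$, and assume $\varepsilon<1$. For each $\pi\in\Pi_J$, take the spindle $B_\pi=B(\pi,m,N_\pi)$ with $N_\pi=\lceil mT(\pi)/J\rceil$. The condition $N_\pi J\ge6m$ holds. As $m\to\infty$, we have $JN_\pi/m\to T(\pi)$, and the parameter $q$ of this spindle satisfies $Jq/m\to T(\pi)-3$.

Fix $\sigma$. If $D(\pi,\sigma)=1$, Lemma 3(b) gives $\tau_{B_\pi}(\sigma)\to T(\pi)=T(\sigma)$. If $D(\pi,\sigma)\ge2$, Lemma 3(a) and (3) give

$$\liminf_{m\to\infty}\tau_{B_\pi}(\sigma)\ge D(\pi,\sigma)\,(t(\pi)+3)\ge t(\sigma)+6=T(\sigma).$$

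The disjoint union $G$ of the spindles has profile $\min_\pi\tau_{B_\pi}$, which therefore tends to $T$. Fix $m$ such that $|\tau_G-T|<\varepsilon/2$.

Let $\lambda_\sigma=2^{J/(T(\sigma)-\varepsilon/2)}$. This number exceeds $\tilde r_\sigma(G)$, so $Z_\sigma(G,\lambda_\sigma)$ is finite. Apply Lemma 4 with $g=2$. For large $R$, condition (5) holds with $\lambda=\lambda_\sigma$ for all $\sigma$. Hence $T-\varepsilon/2\le\tau_H\le\tau_G<T+\varepsilon/2$.

If $T\le J/d$, then every $\lambda_\sigma$ is at least $2^d$, and we may take $g=d$ instead. In both cases, Lemma 2 provides the code. ∎

**Remark 1.** Some additive constant is necessary, because $t=0$ is admissible while every profile is at least $1$. Indeed, in (P2) with $g=J$, the continuations of a walk have distinct costs. Since $\sum_{i=1}^{J-1}2^{-i}<1$, the sum $Z_\sigma(G,2^J)$ is finite.

**Corollary 1.** *Let $J\ge4$ and $3\le d\le J$. For every strict ranking of the $(J-1)!/2$ classes of orders, there is a LETS of degree $d$ whose dominant eigenvalues are ranked in this way. In particular, the bound of [1, Corollary 1] is attained. If $J>6d$, the LETS can be chosen to be an absorbing $(a,2)$ LETS.*

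*Proof.* Let $c>0$. A function that is constant on classes and has values in $[c,2c]$ is admissible, because $D\ge2$ between different classes. Choose distinct values in the required order, and apply Theorem 2 with a small $\varepsilon$. For the last statement, take $2c\le J/d-6$. ∎

**Corollary 2.** *Let $J\ge4$ and $3\le d\le J$. For all $\pi,\sigma\in\Pi_J$, the supremum of $\log\tilde r_\pi/\log\tilde r_\sigma$ over the LETSs of degree $d$ is $D(\pi,\sigma)$. The supremum of this ratio between the worst and the best order is $\lfloor J/2\rfloor$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 to $t=cD(\pi,\cdot)$ and let $c\to\infty$. Finally, $D\le\lfloor J/2\rfloor$, with equality for $\sigma=(1,\dots,J)$ and $\pi=(k,k-1,\dots,1,k+1,\dots,J)$, where $k=\lfloor J/2\rfloor$. ∎

**Example 2.** For $J=4$ and $J=5$, there are $3$ and $12$ classes, and $D=2$ between any two of them. The inequalities (3) then reduce to $\max_\pi\tilde r_\pi\le(\min_\pi\tilde r_\pi)^2$. For $J=6$, both exponents in Example 1 are sharp.

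## V. Optimizing the Layer Order

Call an order $\pi$ *$\alpha$-optimal* for a LETS if $\log\tilde r_\pi\le\alpha\min_\sigma\log\tilde r_\sigma$. The input to the algorithms below is the layered graph of the LETS, with $a$ vertices. Two values of $\tilde r$ can be compared in polynomial time, since they are the largest real roots of characteristic polynomials of integer matrices.

We use SETH in its randomized form. It states that, for every $\varepsilon>0$, there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $n$ variables in time $O(2^{(1-\varepsilon)n})$.

### A. Random search

**Proposition 1.** *Let $1\le\alpha\le J$ be an integer. For every LETS, the best of $\lceil2\,J!/\alpha^{J-\alpha}\rceil$ independent uniformly random orders is $\alpha$-optimal with probability at least $2/3$. In particular, for fixed $0\le\beta<1$, a $J^\beta$-optimal order can be found with this probability in time $(J!)^{1-\beta+o(1)}a^{O(1)}$.*

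*Proof.* Rename the layers so that $\sigma=(1,\dots,J)$ is optimal. Start $\alpha$ lists with the layers $1,\dots,\alpha$, and distribute the other layers among them. Sort each list increasingly and concatenate the lists. This gives $\alpha^{J-\alpha}$ distinct orders $\pi$ with $w_\sigma(\pi)\le\alpha$. They are all $\alpha$-optimal by Theorem 1. The sample misses them with probability at most $e^{-2}$. For the second statement, take $\alpha=\lfloor J^\beta\rfloor$. ∎

### B. Exact optimization

Many ordering problems can be solved in about $2^J$ steps by dynamic programming over subsets. Under SETH this one cannot, even for LETSs of polynomial size. The encoding of values by positions along a ruler is taken from [11].

**Theorem 3.** *Fix $d\ge3$. Finding an optimal order for a LETS of degree $d$ is NP-hard. Under SETH, for every $0<\varepsilon<1$ there is a constant $c$ such that no algorithm finds an optimal order in time $O((J!)^{1-\varepsilon})$, even if $a\le J^c$.*

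*Proof.* Consider a $k$-CNF formula with $k\ge3$ and $n$ variables. Choose $\ell$ with $n/\log^2n<2^\ell\le2n/\log^2n$. Take $2^\ell$ *ruler* layers with a fixed cyclic order, and $\lceil n/\ell\rceil$ *free* layers. Then $\log J!=(1+o(1))n$.

Suppose that an order, possibly after reversal, has the ruler layers in their cyclic order. Each free layer then lies in one of $2^\ell$ gaps of the ruler, and the number of the gap assigns $\ell$ variables. Call the order *good* if this assignment satisfies the formula. Call all other orders *bad*. A good order exists if and only if the formula is satisfiable.

Let $F$ consist of the patterns of length $u=3k+3$ that have one of the following properties.

1. The ruler layers of the pattern are neither in the cyclic order of the ruler nor in its reverse.
2. The pattern has at least three ruler layers, in the cyclic order of the ruler. For some clause, it contains each free layer of that clause between the two ends of a gap, and these gaps violate the clause.

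A good order has $D(f,\sigma)\ge2$ for all $f\in F$. A bad order, or its reverse, has a subword in $F$. This is clear if a clause is violated. If the ruler is out of order, some triples of ruler layers keep their cyclic orientation and some do not. Two such triples can be chosen to share two layers, so four layers already witness property 1.

Let $G$ be the disjoint union of the spindles $B(f,4,10)$ for $f\in F$, and let it have $E$ arcs. Since $u\ge12$, we have $q=9$. For a bad order, Lemma 3(b) gives $\log\tilde r_\sigma(G)\ge2/5$. For a good order and $\lambda=2^{1/3}$, Lemma 3(a) gives $\xi\le1/2$, and so $Z_\sigma(G,\lambda)\le4E^2$.

Apply Lemma 4 with $g=2$ and a suitable $R=O(\log E)$. In time $J^{O(k)}$, we obtain a LETS with $\log\tilde r_\sigma\le1/3$ for good orders and $\log\tilde r_\sigma\ge2/5$ for bad ones. An optimal order thus decides the formula. Both claims follow, since $J!=2^{(1+o(1))n}$. ∎

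### C. Approximate optimization

The encoding above cannot give a large gap. Moving one layer can turn a good order into a bad one, and by Example 1 this changes $\log\tilde r$ by a factor of at most two. The next proposition, which is proved in the appendix, replaces the ruler by an error-correcting code.

**Proposition 2.** *Fix integers $k,d\ge3$, and let $0\le\beta<1$ and $0<\delta<1-\beta$. There is a randomized algorithm that maps a $k$-CNF formula with $n$ variables, for large $n$, to a number $J$ and a family $F$ of patterns on $J$ layers. It runs in time at most $(J!)^\delta$, and $(1-\beta-\delta)\log J!\le n$. All patterns have length at least $3\alpha$, where $\alpha=\lceil3dJ^\beta\rceil$. With probability $1-o(1)$, the following hold.*

*(a) If the formula is satisfiable, some order $\sigma$ has $D(f,\sigma)\ge\alpha$ for all $f\in F$.*

*(b) If it is not, every order $\sigma$ has $D(f,\sigma)=1$ for some $f\in F$.*

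**Theorem 4.** *Fix $d\ge3$, $0\le\beta<1$ and $0<\varepsilon<1-\beta$. Under SETH, no bounded-error algorithm with running time $(J!)^{1-\beta-\varepsilon}a^{O(1)}$ finds a $J^\beta$-optimal order for every absorbing $(a,2)$ LETS of degree $d$. The exponent in Proposition 1 is thus optimal.*

*Proof.* Suppose that such an algorithm exists. Apply Proposition 2 to a $k$-CNF formula. If $F$ is empty, declare the formula satisfiable.

Otherwise, let $G$ be the disjoint union of the spindles $B(f,\alpha,2)$ for $f\in F$, and let it have $E$ arcs. Since the patterns have length at least $3\alpha$, these spindles are defined and have $q\ge1$. Each has $O(2^\alpha J)$ edges, so $E\le(J!)^{\delta+o(1)}$.

Let $\lambda=2^d$. For the order $\sigma$ of Proposition 2(a), Lemma 3(a) gives $\xi\le2^{\alpha+1-d\alpha}\le1/2$. Hence $Z_\sigma(G,\lambda)\le4E^2$. Apply Lemma 4 with $g=d$, and with the least $R$ for which $d(1+4E^2)\theta^R<1-\theta$. Since $\theta=1-2^{1-d}$, we have $R=O(\log E)$. We obtain an absorbing $(a,2)$ LETS with $a\le E^{O(1)}$, where the constants depend only on $d$.

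If the formula is satisfiable, this LETS has $\min_\sigma\log\tilde r_\sigma\le d$. The algorithm then returns an order with $\log\tilde r\le dJ^\beta<\alpha/2$. If the formula is unsatisfiable, Lemma 3(b) gives $\log\tilde r\ge\alpha/2$ for every order. Evaluating the returned order therefore decides the formula.

The total time is at most $(J!)^{1-\beta-\varepsilon+C\delta}$, where $C$ depends only on $d$ and on the algorithm. Choose $\delta<\varepsilon/(C+1)$. The time is then at most $2^{\mu n}$, where

$$\mu=\frac{1-\beta-\varepsilon+C\delta}{1-\beta-\delta}<1 .$$

Since $\mu$ does not depend on $k$, this contradicts SETH. ∎

## VI. Discussions

Theorem 1 and Proposition 1 apply to every LETS. The converse results use large LETSs, and the code of Lemma 2 has one column block for each VN of the LETS. The instances of Theorem 3 have size polynomial in $J$. Those of Theorem 4 have size at most an arbitrarily small power of $J!$.

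Small LETSs can be far from the extremes. For the $(5,5)$ LETS studied in [1], $\tilde r$ ranges from $12.402$ to $16.125$. For the six-layer $(7,1)$ LETS, it ranges from $6.043$ to $8.216$. The ratios of the logarithms are about $1.10$ and $1.17$, whereas Corollary 2 allows a ratio of $3$ for six layers. Theorems 3 and 4 do not exclude faster methods for such small structures.

The failure probability in the model of [1] also depends on the eigenvectors, the CN gains and the external messages. We have made no claim about it.

## VII. Conclusion

In this paper, we described the growth rates of a LETS under all row layer orders at once. The profiles satisfy the inequalities (3), and every nonnegative solution of these inequalities is, after a shift by six layer updates, a limit of profiles. Hence cyclic shifts and reversal are the only symmetries, and the classes of orders can be ranked in any way. Under SETH, random search has the optimal worst-case exponent for every approximation factor $J^\beta$ with $0\le\beta<1$.

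It remains open to find the smallest constant that can replace $6$, and to decide whether absorbing $(a,2)$ LETSs realize every ranking when $J\le6d$.

## VIII. Appendix: Proof of Proposition 2

We split the layers into the cells of a square array. The relative order within a cell encodes a field element, and the array encodes a word of a product code. An arbitrary order can only be decoded to a short list in each cell, so we must recover a satisfying assignment from lists. Barto and Kozik [13] proved a general result of this kind. Their encoding greatly increases the number of variables, whereas we need rate close to one. We instead guess a few lines of the product code, an idea from the list decoding algorithm of [14].

*Parameters.* Choose an integer $h\ge2$ such that $\gamma=1/h$ satisfies $(1-\gamma)^2(1-\beta-\gamma)>1-\beta-\delta$. Let
$$L=2h,\qquad M=2hL,\qquad L'=L^M .$$
Let $\kappa$ be a multiple of $h$. It is a constant, and is fixed at the end of the proof.

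Arrange $J=\kappa^2s$ layers in a $\kappa\times\kappa$ array of cells. Identify the layers of each cell with $\{1,\dots,s\}$. Let $Q$ be the largest power of two with $2Q\alpha^s\le(s!)^{1-\gamma}$. As $s\to\infty$,
$$\log Q=(1-\beta-\gamma+o(1))\,s\log s .$$
Take the least $s$ with $(1-\gamma)^2\kappa^2\log Q\ge n$. For large $n$, we then have $n\ge(1-\beta-\delta)\log J!$ and $s\ge3\alpha$.

For each $c\in\mathbb F_Q$, choose independently a uniformly random order $\varphi(c)$ of $\{1,\dots,s\}$. For an order $f$ of $\{1,\dots,s\}$, define the list

$$\mathcal L(f)=\{c\in\mathbb F_Q:\ D(f,\varphi(c))<\alpha\}.$$

**Lemma 5.** *With probability $1-o(1)$, all the lists $\mathcal L(f)$ have at most $L$ elements.*

*Proof.* We use the standard count of riffle shuffles [15]. If $w_\varphi(f)<\alpha$, then $f$ splits into at most $\alpha$ consecutive runs that are increasing under $\varphi$. Record, at each position of $\varphi$, the run that contains the letter in this position. This record determines the lengths of the runs, hence the runs, and hence $\varphi$. So at most $\alpha^s$ orders $\varphi$ have $w_\varphi(f)<\alpha$.

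The same holds for $\bar f$, and thus $\Pr\{c\in\mathcal L(f)\}\le2\alpha^s/s!$. The probability that some list has $L$ or more elements is at most
$$s!\,(2Q\alpha^s/s!)^L\le(s!)^{1-\gamma L}=1/s!.\qquad∎$$

Let $\mathcal C\subset\mathbb F_Q^\kappa$ be the kernel of a uniformly random $\gamma\kappa\times\kappa$ matrix.

**Lemma 6.** *With probability $1-o(1)$, the code $\mathcal C$ has dimension $(1-\gamma)\kappa$ and minimum distance greater than $\gamma\kappa$. Moreover, every product of $\kappa$ sets of size at most $L$ contains at most $L'$ codewords.*

*Proof.* Since $\kappa$ is fixed and $Q\to\infty$, any $\gamma\kappa$ columns of the matrix are independent with probability $1-o(1)$. This gives the dimension and the distance.

For the last claim, we follow Zyablov and Pinsker [16]. It suffices to consider sets of size exactly $L$. There are at most $Q^{L\kappa}$ products, and at most $L^{\kappa M}$ choices of $M$ linearly independent vectors in each. Such vectors all lie in $\mathcal C$ with probability $Q^{-\gamma\kappa M}=Q^{-2L\kappa}$. By the union bound, with probability $1-o(1)$, the codewords in every product span a space of dimension less than $M$. They are then determined by fewer than $M$ coordinates, so there are at most $L^M$ of them. ∎

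Assume from now on that the conclusions of both lemmas hold.

*The family $F$.* A *line* is a row or a column of the array. The product code consists of the arrays whose lines all lie in $\mathcal C$. It has an information set of $(1-\gamma)^2\kappa^2$ cells. Identify the $n$ variables with distinct bits of the symbols in these cells. Define

$$\nu_1=\lceil h\ln(\kappa L'^2)\rceil,\qquad\nu_2=\lceil h\ln(\nu_1L'^2)\rceil,\qquad\nu=\nu_1+\nu_2+kL'^{\,\nu_2}.$$

Let $U$ be a nonempty set of at most $\nu$ lines. A filling of the cells of $U$ with field elements is *valid* if every line of $U$ lies in $\mathcal C$, and no clause whose variables all lie in these cells is violated.

For a word $f$, let $f^{(i)}$ be its subword on the layers of cell $i$. For each $U$, consider every arrangement $f$ of all the layers in the cells of $U$. Put $f$ in $F$ if no valid filling $y$ has $y_i\in\mathcal L(f^{(i)})$ for all cells $i$ of $U$. These patterns have length at least $s\ge3\alpha$.

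*Proof of (a).* Encode a satisfying assignment as a word $y$ of the product code. Let $\sigma$ be any order with $\sigma^{(i)}=\varphi(y_i)$ for all cells $i$. Let $f\in F$ come from the set $U$. The restriction of $y$ to $U$ is valid, so $y_i\notin\mathcal L(f^{(i)})$ for some cell $i$ of $U$. Hence $D(f,\sigma)\ge D(f^{(i)},\varphi(y_i))\ge\alpha$.

*Proof of (b).* Fix an order $\sigma$, and give cell $i$ the list $\mathcal L(\sigma^{(i)})$. A *candidate* for a line is a codeword of $\mathcal C$ whose entries lie in the lists of that line. Each line has at most $L'$ candidates.

Two distinct candidates for a row agree in $\nu_1$ independent random columns with probability at most $(1-\gamma)^{\nu_1}\le1/(\kappa L'^2)$. There are fewer than $\kappa L'^2$ such pairs over all rows. Some set $X$ of at most $\nu_1$ columns therefore distinguishes the candidates of every row. In the same way, some set $Y$ of at most $\nu_2$ rows distinguishes the candidates of every column in $X$.

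A *guess* is a choice of one candidate for each row in $Y$. There are at most $L'^{\,\nu_2}$ guesses. A guess agrees with at most one candidate of each column in $X$. Discard the guess if some column in $X$ has no such candidate. Otherwise the guess determines these columns, and they agree with at most one candidate of each row. For each remaining guess, we mark rows as follows.

- If some row has no candidate that agrees with these columns, mark one such row.
- Otherwise, the agreeing candidates fill the array and assign all the variables. The formula is unsatisfiable, so some clause is violated. Mark the at most $k$ rows that contain its variables.

Let $U$ consist of $X$, $Y$ and all marked rows. Then $|U|\le\nu$.

Suppose that a valid filling $y$ of $U$ has all its entries in the lists. Each of its lines is a candidate. Its rows in $Y$ form a guess, and its columns in $X$ are those determined by this guess. The rows marked for this guess belong to $U$, so in $y$ they are candidates that agree with these columns. This excludes the first case. In the second case, it means that $y$ violates a clause, which contradicts validity.

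No such filling exists. The subword $f$ of $\sigma$ on the cells of $U$ therefore belongs to $F$, and $D(f,\sigma)=1$.

*Running time.* There are at most $4^\kappa(\nu\kappa s)!$ pairs $(U,f)$, and $\nu\kappa s=(\nu/\kappa)J$. For each pair, we compute the lists by testing the $Q\le s!$ symbols in each cell. We stop if a list has more than $L$ elements, and otherwise try at most $L^{\kappa^2}$ fillings. The total time is $(J!)^{O(\nu/\kappa)}$, with an absolute constant in the exponent.

Since $h$ and $L'$ do not depend on $\kappa$, we have $\nu_1=O(\log\kappa)$ and $\nu_2=O(\log\log\kappa)$. Hence $\nu=(\log\kappa)^{O(1)}$, and $\nu/\kappa\to0$. A sufficiently large constant $\kappa$ makes the running time at most $(J!)^\delta$. ∎
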